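# Approaching the Bayes Error at Every Budget: Better-than-Chance Unimodal Beta Crowds on Locally Tree-Like Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

No method for aggregating crowdsourced labels can beat the exact Bayesian posterior. When workers give a bounded number of labels, belief propagation is known to match it once each task has enough labels, but for some crowds message passing falls short at smaller budgets. We show that there is no such gap for the standard Bayesian model of the crowd. Our setting is the binary one-coin Dawid-Skene model, with a non-adaptive assignment and worker accuracies drawn from a known $\mathrm{Beta}(\alpha,\beta)$ distribution with $\alpha>\beta$ and $\alpha\ge1$.

First, on any task whose depth-$k$ neighbourhood is a tree, $k$ sweeps of belief propagation recover the posterior mean up to mean squared error $O(\rho^k)$. The rate $\rho<1$ and the constant depend on $\alpha$ and $\beta$ alone. Second, under uniform sampling with random tie-breaking, belief propagation attains the Bayes error as the number of tasks grows, for every fixed number $R$ of labels per task and $L$ of labels per worker. Third, a streaming variant tracks the posterior mean of such tree-like tasks to mean squared error $\epsilon$ with $O(L\epsilon^{-1}\log(1/\epsilon))$ operations per label. This holds at every time if workers arrive in random order, and on average over time for any fixed order.

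## 1 Introduction

A crowdsourcing project buys several noisy labels for each task and combines them into a prediction. Labels are expensive, so we want to extract all the information they contain. They also arrive continuously, so we want to process each one quickly. The exact posterior meets the first demand, but it is a sum over exponentially many assignments of classes to tasks.

Manino, Tran-Thanh and Jennings (2019) argue that little accuracy has to be given up for speed. Their Streaming Bayesian Inference for Crowdsourcing (SBIC) models worker accuracies with a Beta distribution, and its fast variant spends $O(L)$ operations per label when each worker gives $L$ labels. Their analysis bounds the error exponent of SBIC, assuming that its estimates have converged to the ground truth. This leaves the underlying question open: *can a fast algorithm be as accurate as the exact posterior, at the small budgets used in practice?*

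The closest answer is due to Ok, Oh, Shin and Yi (2018). They prove that belief propagation (BP) is asymptotically Bayes-optimal on random regular assignments, provided that the number $R$ of labels per task exceeds a constant depending on $L$ and on the crowd. They leave smaller $R$ open, while noting that typical values are three or five. A positive answer for all crowds should not be expected. In a dense limit, Schmidt and Zdeborová (2018) find crowds with a *hard phase*, a range of parameters where message passing is strictly worse than the posterior.

In this paper we settle the question for known $\mathrm{Beta}(\alpha,\beta)$ crowds with $\alpha>\beta$ and $\alpha\ge1$, under non-adaptive sampling. These are all the Beta crowds that are better than chance on average and not U-shaped. They include both priors used by Manino et al. Our contributions are the following:

- We prove that the posterior is local. If the depth-$k$ neighbourhood of a task is a tree, all the labels outside it move the posterior mean by $O(\rho^k)$ in mean square. The bound does not depend on the degrees of the tree, which can be arbitrary.
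- We determine the limiting Bayes error under uniform sampling with random tie-breaking, and show that BP attains it for every fixed $R$ and $L$. This solves the problem of Ok et al. for these crowds.
- We give a streaming variant that tracks the posterior mean of tree-like tasks to any fixed precision with $O(L)$ operations per label, the same order as Fast SBIC. The guarantee holds at every time under random arrivals, and on average over time under any fixed order.

Section 2 introduces the model and the earlier techniques we build on. Section 3 presents the algorithm and Section 4 states its guarantees. Section 5 concludes, and Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 The one-coin Dawid-Skene model

We work with the binary one-coin version of the model of Dawid and Skene (1979). Each task $i\in M$ has a class $y_i\in\{\pm1\}$, with $\mathbb P(y_i=+1)=q\in(0,1)$. Each worker $j\in N$ has an accuracy $p_j\sim\mathrm{Beta}(\alpha,\beta)$. All these variables are independent. Given them, the labels are independent and $x_{ij}=y_i$ with probability $p_j$. We write $X$ for the set of labels, $M_j$ for the tasks of worker $j$, and $N_i$ for the workers on task $i$.

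Throughout the paper, $q$, $\alpha$ and $\beta$ are known and
$$\alpha>\beta>0,\qquad \alpha\ge1. \tag{1}$$
We call $\theta_j=2p_j-1$ the *skill* of worker $j$, and set
$$\sigma=\alpha+\beta,\qquad \gamma=\alpha-\beta,\qquad \mu=\mathbb E\theta_j=\gamma/\sigma .$$

### 2.2 Sampling the data

The *assignment* is the bipartite graph that joins each worker to their tasks. We assume it is non-adaptive: either fixed, or drawn independently of the classes, the accuracies and the label noise.

Our main example is **uniform sampling (UNI)** with random tie-breaking. Here $L$ divides $|M|$ and there are $R$ independent rounds. Each round splits the tasks uniformly at random into groups of $L$, and gives each group to a new worker.

**Definition 1.** Let $X_{i,k}$ be the set of all labels given by workers within graph distance $2k-1$ of task $i$. The task is *$k$-tree-like* if the corresponding edges form a tree.

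### 2.3 Aggregating the data

We compare the full posterior mean with its local version:
$$m_i^*=\mathbb E[y_i\mid X],\qquad m_i^{k}=\mathbb E[y_i\mid X_{i,k}].$$
The prediction $\operatorname{sign}(m_i^*)$ has the smallest possible probability of error, which we call the *Bayes error*. Most guarantees in the literature concern its order of decay (Karger et al., 2014) or its exponent (Gao et al., 2016), rather than its value.

Ok et al. (2018) obtain its value for large $R$ by comparing BP with an oracle that knows the classes on the boundary of the neighbourhood. We use the same oracle. For Ising models on trees, Yu and Polyanskiy (2022) show that such an oracle is asymptotically useless in the presence of side information, at every noise level. They measure the distance between two channels by the amount of input noise needed to make one worse than the other. They then strengthen a lemma of Evans et al. (2000) to show that this distance decreases, though not by a fixed factor.

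We borrow this way of measuring distance. However, the Ising argument concerns pairwise interactions, whereas a worker couples $L$ tasks through a hidden skill, and high-order interactions can change the behaviour of a model (Gu and Polyanskiy, 2023). Our new ingredient is an inequality for a single Beta worker, valid for every $L$, which contracts the distance by a fixed factor. We also replace the degradation order of Yu and Polyanskiy with the less-noisy order of Körner and Marton (1977), which Roozbehani and Polyanskiy (2019) have used to analyse BP.

## 3 The algorithm

### 3.1 Offline BP

The offline variant is the BP algorithm of Liu et al. (2012), written in a form close to SBIC. Let $c_{hj}$ be the current probability that label $x_{hj}$ is correct, judged without the input of worker $j$. For $i\in M_j$, put $n=|M_j|-1$ and define coefficients $e_0,\dots,e_n$ by
$$\prod_{h\in M_j\setminus i}(c_{hj}\zeta+1-c_{hj})=\sum_{l=0}^n e_l\zeta^l.$$
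With $\mathrm B$ the Beta function, the accuracy of worker $j$ as seen from task $i$ is
$$\bar p_{ij}=\frac{\sum_l e_l\,\mathrm B(\alpha+l,\beta+n-l)\,\frac{\alpha+l}{\alpha+\beta+n}}{\sum_l e_l\,\mathrm B(\alpha+l,\beta+n-l)}. \tag{2}$$
Dropping the Beta functions from (2) gives $(\alpha+\sum_h c_{hj})/(\alpha+\beta+n)$, which is the form of the SBIC estimate.

> **Algorithm 1: Offline BP**
>
> 1. Set $w_{ij}=0$ for all labels and $z_i=\log\frac q{1-q}$ for all tasks.
> 2. Repeat $k$ times:
>    - for all labels, set $c_{ij}=1/\big(1+e^{-x_{ij}(z_i-w_{ij})}\big)$;
>    - for all labels, set $w_{ij}=x_{ij}\log\frac{\bar p_{ij}}{1-\bar p_{ij}}$ using (2);
>    - for all tasks, set $z_i=\log\frac q{1-q}+\sum_{j\in N_i}w_{ij}$.
> 3. Return $\hat m_i=\tanh(z_i/2)$ and $\hat y_i=\operatorname{sign}(z_i)$.

BP is exact on trees, so $\hat m_i=m_i^k$ on every $k$-tree-like task. For a worker with $L$ labels, we can form the product over all of $M_j$ once and divide out each linear factor in turn. Hence a sweep costs $O(L)$ operations per label. We count exact real operations, and tasks with no labels need not be visited.

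### 3.2 Refreshed BP

Now let the workers arrive one at a time, each with $L$ labels. The streaming variant stores the labels and reruns Algorithm 1 in the background, following the global rebuilding technique of Overmars (1983).

> **Algorithm 2: Refreshed BP**, with parameters $k\ge1$ and $\eta\in(0,1)$
>
> 1. Define the checkpoints $n_1=1$ and $n_{s+1}=n_s+\lceil\eta n_s/3\rceil$.
> 2. When worker $n_s$ arrives, start Algorithm 1 on the first $n_s$ workers.
> 3. Spread this run evenly over the arrivals $n_s,\dots,n_{s+1}-1$, then publish its output.

Algorithm 2 spends $O(kL^2/\eta)$ operations on every arrival, that is $O(kL/\eta)$ per label. Its estimates ignore both distant labels and recent ones. In the next section we show that neither omission costs much.

## 4 Theoretical analysis

Our main result bounds the two losses together.

**Theorem 1.** *Under (1), there is $\rho=\rho(\alpha,\beta)\in(0,1)$ such that, for every fixed assignment, every $k\ge1$ and every $k$-tree-like task $i$,*
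$$\mathbb E\,(m_i^*-m_i^k)^2\le\epsilon_k:=2\rho^{k-1}\log(1/\mu). \tag{3}$$
*More generally, discard each worker independently with probability $\eta\in[0,1)$, and let $m_i^{k,\eta}$ be the local posterior mean in the remaining assignment. Then*
$$\mathbb E\,(m_i^*-m_i^{k,\eta})^2\le\epsilon_k+\frac{\eta}{1-\rho}. \tag{4}$$
*If $\beta\ge1$, we can take*
$$\rho=\frac{\sigma-\min(\gamma,\gamma^2)}{\sigma-\gamma^2/(\sigma-1)}. \tag{5}$$

For the priors $\mathrm{Beta}(2,1)$ and $\mathrm{Beta}(4,3)$ used by Manino et al., Equation (5) gives $\rho=4/5$ and $\rho=36/41$. The bounds involve neither $q$ nor the degrees, and the assignment outside the neighbourhood is arbitrary.

The intuition is the following. Suppose that we flip each piece of evidence on a worker's other tasks with probability $(1-\lambda)/2$, so that its strength is multiplied by $\lambda$. We show that this does no more harm than multiplying the strength of the worker's own vote by $\lambda^\rho$, however many tasks are involved. At the boundary of the neighbourhood, BP is within a factor $\mu$ of the oracle, because it can always give a vote its prior weight. Moving towards the root, this factor becomes $\mu^\rho,\mu^{\rho^2},\dots$, which tends to one.

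For the UNI policy, let $E_k(R,L)$ be the error of $\operatorname{sign}(m_i^k)$ on the tree in which tasks have degree $R$ and workers have degree $L$. This is a finite sum that does not depend on $|M|$. It is non-increasing in $k$, and we denote its limit by $E_\infty(R,L)$.

**Theorem 2.** *Assume (1) and the UNI policy. For all $R,L,k\ge1$, the Bayes error and the error of Algorithm 1 both differ from $E_\infty(R,L)$ by at most*
$$\tfrac12\sqrt{\epsilon_k}+\frac{2(RL)^{2k}}{|M|}. \tag{6}$$

In particular, fix any $R$ and $L$ with $RL\ge2$, and take $k=\lfloor\log|M|/(4\log(RL))\rfloor$. Then both errors converge to $E_\infty(R,L)$ at a rate polynomial in $1/|M|$. Thus these crowds have no hard phase at any budget.

Finally, we turn to the online setting. Let $m_i^*(n)$ be the exact posterior mean given the first $n$ workers, and let $\hat m_i(n)$ be the estimate published by Algorithm 2 once it has processed the $n$-th arrival. Write $\Delta_i(n)=\mathbb E\,(m_i^*(n)-\hat m_i(n))^2$.

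**Theorem 3.** *Assume (1). Fix an assignment with $L$ labels per worker, and a task $i$ that is $k$-tree-like in it.*

*(a) If the workers arrive in an independent, uniformly random order, then for every $n$,*
$$\Delta_i(n)\le2\epsilon_k+\frac{2\eta}{1-\rho}.$$

*(b) If they arrive in any order fixed in advance, then*
$$\frac1{|N|}\sum_{n=1}^{|N|}\Delta_i(n)\le\epsilon_k+\eta.$$

Both bounds fall below $\epsilon$ with $k=O(\log(1/\epsilon))$ and $\eta=\Theta(\epsilon)$. The cost is then $O(L\epsilon^{-1}\log(1/\epsilon))$ per label, with a constant that depends on $\alpha$ and $\beta$ alone. Part (b) applies to the UNI policy, where a task fails to be $k$-tree-like with probability at most $2(RL)^{2k}/|M|$.

## 5 Conclusions

For known Beta crowds that are better than chance and not U-shaped, the posterior on a locally tree-like, non-adaptive assignment is local, at a rate that does not depend on the budget or the workload. Consequently BP is asymptotically Bayes-optimal at every budget under uniform sampling, and its accuracy can be approached online at the per-label order of cost of Fast SBIC. Our proof does not cover U-shaped priors or neighbourhoods with short cycles. It also does not cover uncertainty sampling, where the shape of the neighbourhood depends on the labels. We leave these cases open.

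## Appendix A - proofs

The skill $\theta$ has density $\pi(\theta)\propto(1+\theta)^{\alpha-1}(1-\theta)^{\beta-1}$ on $(-1,1)$. The function $(1-\theta^2)\pi$ vanishes at $\pm1$ and has derivative $(\gamma-\sigma\theta)\pi$. Integrating by parts gives the standard Stein identity of the Beta distribution: for every smooth $g$ on $[-1,1]$,
$$\mathbb E[(1-\theta^2)g'(\theta)]=\mathbb E[(\sigma\theta-\gamma)g(\theta)]. \tag{7}$$

### A.1 The posterior variance of a worker's skill

For $u\in[-1,1]$ and $\kappa>0$, write $A=1-u^2$ and
$$\Pi_\kappa(u)=(A+\kappa)\Big(\frac{\sigma A}{\kappa}-1\Big)+2u(\sigma u-\gamma).$$
Let $\delta_0=\min(\gamma,\gamma^2)$ and $\kappa_0=\sigma-\delta_0>0$.

**Lemma 1.** *There is $\kappa>\kappa_0$ such that $\Pi_\kappa>0$ on $[-1,1]$. If $\beta\ge1$, we can take $\kappa=\sigma-\gamma^2/(\sigma-1)$.*

*Proof.* With $\delta=\sigma-\kappa$, expanding gives
$$\Pi_\kappa(u)=\delta+\frac{\delta A^2}{\kappa}+u^2(\sigma-A)-2\gamma u. \tag{8}$$
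Suppose first that $\beta\ge1$. Then $\sigma-1>\max(1,\gamma)$, so $\delta=\gamma^2/(\sigma-1)$ is smaller than $\delta_0$. For this value,
$$\Pi_\kappa(u)=(\sigma-1)\Big(u-\frac{\gamma}{\sigma-1}\Big)^2+u^4+\frac{\delta A^2}{\kappa}>0.$$

In general, by continuity and compactness, it is enough to prove $\Pi_{\kappa}>0$ on $[-1,1]$ for $\kappa=\kappa_0$.

*Case $\gamma\ge1$.* Here $\delta=\gamma$, and (8) becomes
$$\Pi_\kappa(u)=\gamma(1-u)^2+Z-u^2A,\qquad Z=\gamma A^2/\kappa+\kappa u^2>0.$$
By the inequality of arithmetic and geometric means, $Z\ge2A|u|\ge2Au^2$. Hence $\Pi_\kappa(u)\ge Z/2>0$.

*Case $\gamma<1$.* Here $\delta=\gamma^2$, and (8) becomes
$$\Pi_\kappa(u)=\frac{(\kappa u-\gamma A)^2}{\kappa}+u^2(u-\gamma)^2+\gamma^2-u^2.$$
This is positive for $|u|<\gamma$. By (8), $\Pi_\kappa(-u)\ge\Pi_\kappa(u)$ for $u\ge0$. So it remains to treat $u=\gamma+d$ with $d\ge0$.

Put $b=\sigma-1$ and $c=\sigma+\gamma^2$. The assumption $\alpha\ge1$ means $\sigma\ge2-\gamma$. Therefore $b>0$, $c\ge7/4$, and
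$$bc-\kappa+b=\sigma(\sigma-1+\gamma^2)-1\ge(1-\gamma)^3\ge0,\qquad c^2-\kappa\ge c^2-c\ge\tfrac{21}{16}.$$
Since $\kappa u-\gamma A=\gamma b+cd+\gamma d^2$, we get
$$
\begin{aligned}
\kappa\,\Pi_\kappa(u)&\ge(\gamma b+cd)^2-\kappa(2\gamma d+d^2)\\
&=\gamma^2b^2+2\gamma d(bc-\kappa)+(c^2-\kappa)d^2\\
&\ge(\gamma b-d)^2+\tfrac5{16}d^2>0. \qquad\square
\end{aligned}
$$

From now on we fix $\kappa$ as in Lemma 1 and define $\rho=\kappa_0/\kappa<1$. For $\beta\ge1$ this is the value in (5).

**Lemma 2.** *Let $f$ be positive, bounded and log-concave on $(-1,1)$. Under the density proportional to $\pi f$, let $u$ and $V$ be the mean and variance of $\theta$, and let $B$ be the mean of $1-\theta^2$. Then*
$$\frac{V}{1-u^2}\le\frac B\kappa.$$

*Proof.* Since $B=A-V$, the claim is equivalent to
$$V\le\frac{A^2}{A+\kappa}. \tag{9}$$

*Reduction to exponential $f$.* We use the crossing argument of Karlin and Novikoff (1963). Let $\pi_t\propto e^{t\theta}\pi$. Its mean takes every value in $(-1,1)$ as $t$ ranges over $\mathbb R$, so we can choose $t$ to make it $u$.

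The ratio $\ell$ of our density to $\pi_t$ is log-concave, so $\{\ell\ge1\}$ is an interval. If its endpoints are $\theta_1$ and $\theta_2$, then $(\theta-\theta_1)(\theta-\theta_2)(\ell(\theta)-1)\le0$ everywhere. Integrate this against $\pi_t$. The two densities have the same mass and mean, so $V$ is at most the variance of $\pi_t$. It therefore suffices to prove (9) for $\pi_t$.

*Exponential $f$.* Regard $u,V,A,B$ as functions of $t$, and note that $u'=V$. Inequality (9) says that
$$J(t):=B\Big(\frac1A+\frac1\kappa\Big)-1\ge0,$$
and equality in one is equivalent to equality in the other.

At $t=0$, identity (7) with $g=\theta-\mu$ gives $B=\sigma V$, so $B=\sigma A/(\sigma+1)$. Hence $J(0)=(\sigma A-\kappa)/((\sigma+1)\kappa)$. This is positive because $\Pi_\kappa(\mu)=(A+\kappa)(\sigma A-\kappa)/\kappa>0$.

For general $t$, identity (7) with $g=e^{t\theta}$ gives $tB=\sigma u-\gamma$. Thus
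$$tJ(t)=H(u(t))-t,\qquad H(u)=(\sigma u-\gamma)\Big(\frac1A+\frac1\kappa\Big).$$
(For $\gamma=0$ and $\kappa=\sigma$, the function $H$ is the approximate inverse Bessel ratio of Banerjee et al., 2005.)

Suppose that $J$ has a zero, and let $t_1$ be one closest to the origin. There $V=A^2/(A+\kappa)$, so the derivative of $tJ(t)$ at $t_1$ is
$$H'(u)V-1=\frac{\sigma A}{\kappa}+\frac{2u(\sigma u-\gamma)}{A+\kappa}-1=\frac{\Pi_\kappa(u)}{A+\kappa}>0.$$
However, $tJ(t)$ has the sign of $t$ strictly between $0$ and $t_1$, and it vanishes at $t_1$. For either sign of $t_1$, this forces the derivative to be at most zero. The contradiction shows that $J>0$ everywhere. $\square$

### A.2 The inequality for a single worker

Let $a\in[0,1]^n$. Given $\theta\sim\pi$, let $\xi_1,\dots,\xi_n$ be independent signs with means $a_h\theta$. Write $S=\mathbb E[\theta\mid\xi]$ and $F_r(a)=\mathbb E S^{2r}$.

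**Lemma 3.** *For all $n\ge0$, all integers $r\ge1$ and all $\lambda\in(0,1]$,*
$$F_r(\lambda a)\ge\lambda^{2r\rho}F_r(a).$$

*Proof.* We show that, for every $a$,
$$\sum_h a_h\frac{\partial F_r}{\partial a_h}\le2r\rho\,F_r. \tag{10}$$
It follows that $\lambda^{-2r\rho}F_r(\lambda a)$ is non-increasing in $\lambda$, which gives the claim. Put $\varphi(s)=s^{2r}$.

*Step 1: differentiating.* Define
$$w(\xi)=2^{-n}\,\mathbb E\prod_h(1+\theta a_h\xi_h)>0,\qquad v(\xi)=2^{-n}\,\mathbb E\Big[\theta\prod_h(1+\theta a_h\xi_h)\Big].$$
Then $S=v/w$ and $F_r=\sum_\xi w\,\varphi(v/w)$. Let a superscript $h$ denote evaluation with $\xi_h$ flipped. We have $a_h\,\partial w/\partial a_h=(w-w^h)/2$, and likewise for $v$. The partial derivatives of $w\varphi(v/w)$ in $w$ and $v$ are $\varphi(S)-S\varphi'(S)$ and $\varphi'(S)$. Hence
$$
\begin{aligned}
a_h\frac{\partial F_r}{\partial a_h}
&=\frac12\sum_\xi\Big[w\varphi(S)-w^h\big(\varphi(S)+\varphi'(S)(S^h-S)\big)\Big]\\
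&=\frac12\,\mathbb E\big[\varphi(S)-\varphi(S^h)-\varphi'(S^h)(S-S^h)\big],
\end{aligned}\tag{11}
$$
where the second line flips $\xi_h$ in the terms that contain $w^h$.

*Step 2: bounding one coordinate.* Condition on all the signs except $\xi_h$, and let $u,V,B$ be the corresponding conditional moments of $\theta$. The likelihood $\prod_{l\ne h}(1+\theta a_l\xi_l)$ is log-concave, so Lemma 2 applies to them. The sign $\xi_h$ equals $\pm1$ with probability $(1\pm a_hu)/2$, and then $S$ equals
$$S_\pm=\frac{u\pm a_h(V+u^2)}{1\pm a_hu}=c\pm d,$$
where
$$d=\frac{a_hV}{1-a_h^2u^2},\qquad c=u\,\frac{1-a_h^2(V+u^2)}{1-a_h^2u^2}. \tag{12}$$
By Taylor's formula, the conditional mean of the bracket in the last line of (11) is
$$\int_{S_-}^{S_+}\Big[\tfrac{1+a_hu}2(S_+-s)+\tfrac{1-a_hu}2(s-S_-)\Big]\varphi''(s)\,ds=\int_{S_-}^{S_+}\big[d-a_hu(s-c)\big]\varphi''(s)\,ds.$$

Now $c$ has the sign of $u$, and $\varphi''(s)$ is a non-decreasing function of $|s|$. Pairing the points $c+t$ and $c-t$ shows that $u\int_{S_-}^{S_+}(s-c)\varphi''(s)\,ds\ge0$. Moreover, $d\le a_hV/(1-u^2)\le a_hB/\kappa$ by Lemma 2. Since $S_\pm$ depend only on the signs we conditioned on, we obtain
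$$a_h\frac{\partial F_r}{\partial a_h}\le\frac{a_h}{2\kappa}\,\mathbb E\big[(1-\theta^2)\big(\varphi'(S_+)-\varphi'(S_-)\big)\big]. \tag{13}$$

*Step 3: summing over coordinates.* The function $g(\theta)=\mathbb E[\varphi'(S)\mid\theta]$ is a polynomial. Its derivative is
$$g'(\theta)=\sum_h\frac{a_h}2\,\mathbb E[\varphi'(S_+)-\varphi'(S_-)\mid\theta],$$
where $S_\pm$ refer to coordinate $h$ in the $h$-th term. So (13) and (7) give
$$\sum_h a_h\frac{\partial F_r}{\partial a_h}\le\frac1\kappa\,\mathbb E[(1-\theta^2)g'(\theta)]=\frac{\kappa_0}\kappa\,\mathbb E[\theta g(\theta)]-\frac1\kappa\,\mathbb E[(\gamma-\delta_0\theta)g(\theta)].$$
This is the step that removes the dependence on $n$. We have $\mathbb E[\theta g(\theta)]=\mathbb E[S\varphi'(S)]=2rF_r$. Thus (10) follows once we prove
$$\mathbb E[(\gamma-\delta_0\theta)g(\theta)]\ge0. \tag{14}$$

*Step 4: the remainder.* Let $S_0(\xi)$ be the posterior mean computed with the symmetric prior $\pi_0\propto(1-\theta^2)^{\beta-1}$. The ratio $\pi/\pi_0\propto(1+\theta)^\gamma$ is increasing, so $S\ge S_0$ for every $\xi$. Hence $g\ge g_0$, where $g_0(\theta)=\mathbb E[\varphi'(S_0)\mid\theta]$.

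The function $S_0$ is odd in $\xi$. It is also non-decreasing in each coordinate, because (12) holds for any prior. Therefore $g_0$ is odd and non-decreasing, and in particular $g_0\ge0$ on $[0,1]$.

Since $\gamma-\delta_0\theta\ge0$, the left side of (14) is at least $\mathbb E[(\gamma-\delta_0\theta)g_0(\theta)]$. This is a positive multiple of
$$\int_0^1\pi_0(\theta)g_0(\theta)\Big[(\gamma-\delta_0\theta)(1+\theta)^\gamma-(\gamma+\delta_0\theta)(1-\theta)^\gamma\Big]d\theta.$$
The bracket is non-negative exactly when $\operatorname{artanh}(\min(1,\gamma)\,\theta)\le\gamma\operatorname{artanh}\theta$. For $\gamma\ge1$ this is immediate. For $\gamma<1$ it follows from the convexity of $\operatorname{artanh}$ on $[0,1)$. This proves (14). $\square$

### A.3 Comparing channels

A channel with input $y\in\{\pm1\}$ and finite output is *symmetric* if an involution of the outputs exchanges its two conditional laws. Its *strength* is the random variable $a=|\mathbb E[y\mid\text{output}]|$, computed under a uniform input.

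By sufficiency, the channel is equivalent to the one that draws $a$ independently of $y$, and outputs $a$ together with a sign of mean $ay$. We always use this form. We write $\lambda P$ for the channel $P$ with its strength multiplied by $\lambda$. Equivalently, $\lambda P$ flips its input with probability $(1-\lambda)/2$ before applying $P$.

For $b\in(-1,1)$, define
$$\Phi_b(P)=\mathbb E\,\frac{a^2}{1-b^2a^2}=\sum_{r\ge1}b^{2r-2}\,\mathbb E a^{2r}. \tag{15}$$
We write $P\succeq Q$ if $\Phi_b(P)\ge\Phi_b(Q)$ for all $b$. Clearly $P\succeq\lambda P$ for $\lambda\le1$.

Channels combine in two ways:

- At a task, $P_1*\dots*P_n$ passes the same input through $n$ independent channels.
- At a worker, $W(P_1,\dots,P_n)$ draws a skill $\theta\sim\pi$ and independent uniform classes $y_1,\dots,y_n$. It outputs the worker's labels $x_0,x_1,\dots,x_n$ on $y,y_1,\dots,y_n$, together with the output of $P_h$ on each $y_h$.

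Both are symmetric. For $W$, the involution flips $x_0$.

The next two lemmas are known, and we include their short proofs. The first rests on the fact that $\succeq$ is the less-noisy order (van Dijk, 1997). The second is due to Evans et al. (2000).

**Lemma 4.** *If $Q$ can be simulated from the output of $P$, then $P\succeq Q$. Moreover, $*$ and $W$ are monotone for $\succeq$ in each argument.*

*Proof.* Let $\mathcal H_P(b)$ be the output entropy when the input has mean $b$. Differentiating twice gives $\mathcal H_P''(b)=-\Phi_b(P)$. For any finite random variable $U$, jointly distributed with $y$ and independent of the channel noise,
$$I(U;P(y))=\mathcal H_P(\mathbb Ey)-\mathbb E\,\mathcal H_P(\mathbb E[y\mid U]).$$
Now $P\succeq Q$ means that $\mathcal H_P-\mathcal H_Q$ is concave. This holds if and only if $I(U;P(y))\ge I(U;Q(y))$ for every joint law of $(U,y)$. The first claim follows from the data processing inequality.

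For the second, let $y'$ be the input of the argument $P_h$, and let $O$ collect all the other outputs. The chain rule gives
$$I(U;O,P_h(y'))=I(U;O)+I(U;P_h(y')\mid O).$$
Given $O$, the noise of $P_h$ is still independent of $(U,y')$. So the last term cannot increase when we replace $P_h$ with a channel $Q_h\preceq P_h$. $\square$

**Lemma 5.** *For $\lambda\in[0,1]$, we have $(\lambda P_1)*\dots*(\lambda P_n)\succeq\lambda(P_1*\dots*P_n)$.*

*Proof.* By Lemma 4 and induction, it suffices to take $n=2$. Condition on the strengths of $P_1$ and $P_2$, say $a_1\ge a_2$, and assume $a_1>0$, as otherwise both sides carry no information. Both sides output two signs with means $\lambda a_1y$ and $\lambda a_2y$. Their product has mean $\lambda^2a_1a_2$ on the left and $a_1a_2$ on the right.

On the left, suppose we replace the second sign with the first one times an independent sign of mean $a_2/a_1$. This preserves both means, and changes the mean of the product to $a_2/a_1$. Since $\lambda^2a_1a_2\le a_1a_2\le a_2/a_1$, doing so with a suitable probability matches all three moments of the right side. These moments determine the law of two signs, so the left side simulates the right. $\square$

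**Lemma 6.** *For $\lambda\in(0,1]$, we have $W(\lambda P_1,\dots,\lambda P_n)\succeq\lambda^\rho\,W(P_1,\dots,P_n)$.*

*Proof.* Let $(a_h,o_h)$ be the strength and sign output by $P_h$, and put $\xi_h=x_ho_h$. Given $y$, $\theta$ and $a$, the signs $x_0,\xi_1,\dots,\xi_n$ are independent with means $\theta y,a_1\theta,\dots,a_n\theta$. Because the classes $y_h$ are uniform, the vector $(o_h)$ is independent of all these variables and can be dropped.

Hence $W(P_1,\dots,P_n)$ has strength $|S|$, with $S=\mathbb E[\theta\mid a,\xi]$. Replacing each $P_h$ with $\lambda P_h$ replaces $a$ with $\lambda a$. Apply Lemma 3, average over $a$, and sum the series (15). $\square$

### A.4 Proof of Theorem 1

It is enough to prove (4), since (3) is the case $\eta=0$.

*The oracle.* Let $\partial$ be the set of tasks at distance exactly $2k$ from $i$, and put $m_i^\partial=\mathbb E[y_i\mid X_{i,k},y_\partial]$. Workers outside the neighbourhood only label tasks at distance at least $2k$. So, given $y_\partial$, their labels are independent of $(y_i,X_{i,k})$, and $m_i^\partial=\mathbb E[y_i\mid X,y_\partial]$.

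Conditioning on the set of discarded workers changes neither $m_i^*$ nor $m_i^\partial$. Thus $m_i^{k,\eta}$, $m_i^*$ and $m_i^\partial$ are conditional means of $y_i$ given increasing information, and
$$\mathbb E(m_i^*-m_i^{k,\eta})^2\le\mathbb E(m_i^\partial)^2-\mathbb E(m_i^{k,\eta})^2. \tag{16}$$

*Removing the class prior.* Draw an independent uniform sign $s_h$ for each task. Multiply $y_h$ and all its labels by $s_h$, and reveal $s_h$. Every conditional mean in (16) is multiplied by $s_i$, so both sides are unchanged.

The new classes are uniform and independent of the old ones, and the new labels follow the one-coin model. Furthermore, $s_h$ is the new class times the old one. It is therefore an observation of the new class through an independent symmetric channel $C$ of strength $|2q-1|$.

*The channels on the tree.* Root the tree at $i$. For a vertex $v$, let $P_v$ and $Q_v$ be the channels whose outputs are what $m_i^{k,\eta}$ and $m_i^\partial$, respectively, observe in the subtree of $v$. If $v$ is a task, the input is its class. If $v$ is a worker, the input is the class of its parent, and the label on the parent belongs to the subtree.

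At a task $v\notin\partial$, each of the two channels is the $*$-product of $C$ and the corresponding channels of the children. By Lemmas 4 and 5, and because $C\succeq\lambda C$,
$$P_j\succeq\lambda Q_j\ \text{ for all children } j\text{ of }v\quad\Longrightarrow\quad P_v\succeq\lambda Q_v. \tag{17}$$

At a worker $j$, we have $Q_j=W((Q_h)_h)$, where $h$ ranges over the children of $j$. The channel $P_j$ is $P_j'=W((P_h)_h)$, with its output erased with probability $\eta$. Put $\omega=\sqrt{1-\eta}$. For every channel $Q$, (15) gives $(1-\eta)\Phi_b(Q)\ge\Phi_b(\omega Q)$. Since $\Phi_b(P_j)=(1-\eta)\Phi_b(P_j')$,
$$P_j'\succeq\lambda Q_j\quad\Longrightarrow\quad P_j\succeq\omega\lambda Q_j. \tag{18}$$

*Induction.* Define $\lambda_1=\omega\mu$ and $\lambda_{l+1}=\omega\lambda_l^\rho$. We claim that $P_j\succeq\lambda_lQ_j$ for every worker at distance $2(k-l)+1$ from the root.

For $l=1$, the output of $P_j'$ includes the label on the parent. On its own, that label is a channel of constant strength $\mu$. The strength of $\mu Q_j$ is at most $\mu$, so $P_j'\succeq\mu Q_j$, and (18) applies.

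Suppose the claim holds for $l$, and let $j$ be a worker one level closer to the root. By (17), its children satisfy $P_h\succeq\lambda_lQ_h$. Lemmas 4 and 6 then give
$$P_j'\succeq W((\lambda_lQ_h)_h)\succeq\lambda_l^\rho\,Q_j,$$
and (18) completes the step.

At the root, (17) yields $P_i\succeq\lambda_kQ_i$. Taking $b=0$ in (15), we get $\mathbb E(m_i^{k,\eta})^2\ge\lambda_k^2\,\mathbb E(m_i^\partial)^2$. So the right side of (16) is at most $1-\lambda_k^2$. Finally, $\lambda_k^2\ge\mu^{2\rho^{k-1}}(1-\eta)^{1/(1-\rho)}$, and hence
$$1-\lambda_k^2\le\big(1-\mu^{2\rho^{k-1}}\big)+\big(1-(1-\eta)^{1/(1-\rho)}\big)\le2\rho^{k-1}\log\frac1\mu+\frac\eta{1-\rho}.\qquad\square$$

### A.5 Proof of Theorem 2

If $m$ is a conditional mean of $y_i$, then $\operatorname{sign}(m)$ has error $(1-\mathbb E|m|)/2$. So, by (3) and the Cauchy-Schwarz inequality, the error of $\operatorname{sign}(m_i^k)$ on a $k$-tree-like task exceeds the Bayes error by at most $\frac12\sqrt{\epsilon_k}$. Applying this to ever deeper regular trees gives
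$$E_k-\tfrac12\sqrt{\epsilon_k}\le E_\infty\le E_k.$$
Likewise, given any UNI assignment in which $i$ is $k$-tree-like, Algorithm 1 has error $E_k$ and the Bayes error lies in the same interval. It remains to show that $i$ fails to be $k$-tree-like with probability at most $2D^2/|M|$, where $D=(RL)^k$. We may assume $D\le|M|/2$, since otherwise this bound is at least one.

Explore the neighbourhood breadth first. For each task at distance at most $2k-2$, and each round other than the one in which it was found, reveal the other members of its group one by one. Stop if a task appears twice. The exploration lists at most $D$ tasks.

Each revealed member is uniform among the tasks not yet placed in that round. There are at least $|M|-D$ of these, and at most $D$ have appeared before. So a repetition occurs with probability at most $D^2/(|M|-D)\le2D^2/|M|$. Without one, the neighbourhood is the regular tree. $\square$

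### A.6 Proof of Theorem 3

After the $n$-th arrival, the published estimate uses the first $n'=n_s$ workers, where $n_s\le n\le n_{s+2}-2$. With $\tau=\eta/3$, the checkpoints satisfy $n_{s+1}<(1+\tau)n_s+1$. Hence
$$n<(1+\tau)^2n_s+\tau\le(1+3\tau+\tau^2)\,n_s\le\frac{n_s}{1-\eta},$$
so $n'\ge(1-\eta)n$. Note also that $i$ remains $k$-tree-like when workers are removed.

*(a)* Condition on the set $K$ of the first $n$ workers. The first $n'$ workers form a uniformly random subset of $K$ of that size. Let $f(l)$ be the mean squared distance between $m_i^*(n)$ and the local posterior mean computed from a uniformly random $l$-subset of $K$. Adding a worker can only enlarge the neighbourhood, so $f$ is non-increasing.

Now keep each worker of $K$ independently with probability $n'/n\ge1-\eta$, and let $Z$ be the number kept. By Theorem 1, $\mathbb Ef(Z)\le\epsilon_k+\eta/(1-\rho)$. A binomial variable with integer mean has that mean as its median (Kaas and Buhrman, 1980), so $\mathbb P(Z\le n')\ge\frac12$. Therefore $f(n')\le2\,\mathbb Ef(Z)$, and averaging over $K$ proves the claim.

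*(b)* The sequence $G(n)=\mathbb E\,m_i^*(n)^2$ is non-decreasing and lies in $[0,1]$. By the orthogonality of martingale increments and (3),
$$\Delta_i(n)=G(n)-G(n')+\mathbb E\big(m_i^*(n')-\hat m_i(n)\big)^2\le G(n)-G(n')+\epsilon_k.$$
An increment $G(l+1)-G(l)$ contributes to $G(n)-G(n')$ only if $l<n\le l+\eta|N|$. Hence $\sum_n\big(G(n)-G(n')\big)\le\eta|N|$, which proves the claim. $\square$
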